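# Worst-case comparison of Augmented Lagrangians: smooth penalties make regular subproblems harder for black-box solvers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Powell-Hestenes-Rockafellar (PHR) Augmented Lagrangian has a discontinuous second derivative, and many penalty functions have been designed to remove it. We study the effect of the penalty function on the cost of one nonconvex subproblem, for deterministic solvers that see only values, gradients and Hessian-vector products of the Augmented Lagrangian, at points in a ball of dimension-independent radius. The cost is governed by the ratio $\kappa$ between the largest curvature of the penalty and its smallest curvature (or 1, if that is larger) on the set where it increases. For affine, uniformly linearly independent constraints, and penalties that are twice continuously differentiable on that set, the worst-case number of evaluations is of order $\sqrt\kappa\,\varepsilon^{-2}$, up to logarithms of the largest curvature. PHR with a common penalty parameter $\rho$ has $\kappa=1$, so its cost is polylogarithmic in $\rho$. Every convex, nondecreasing, twice continuously differentiable penalty with the same largest curvature costs order $\sqrt\rho$. For bounded $\kappa$, the upper bound extends to nonconvex constraints under the same regularity condition and additional boundedness assumptions.

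**Key words:** Nonlinear programming, Augmented Lagrangian methods, inequality constraints, ill-conditioning, evaluation complexity, lower bounds.

## 1 Introduction

Consider the problem

$$\text{Minimize } f(x)\ \text{ subject to } g(x)\le 0,\ x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is a closed box, possibly unbounded, and $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ are smooth but need not be convex. An outer iteration of an Augmented Lagrangian method fixes penalty parameters and multiplier estimates. This determines univariate functions $p_i(y)=P(y,[\rho]_i,[\mu]_i)$ and the function

$$L(x)=f(x)+\sum_{i=1}^m p_i(g_i(x)).$$

An inner solver then looks for $x\in\Omega$ such that

$$\|\mathcal P[x-\nabla L(x)]-x\|\le\varepsilon, \tag{2}$$

where $\mathcal P$ is the projection onto $\Omega$.

The classical choice of $P$ is the PHR function [18],

$$P(y,\rho,\mu)=\frac1{2\rho}\left(\max\{0,\mu+\rho y\}^2-\mu^2\right).$$

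Its second derivative jumps from $0$ to $\rho$. Exponential, logarithmic and hyperbolic alternatives [2, 3] were proposed largely to spare the inner solver this jump. Birgin, Castillo and Martínez [4] tested 65 choices with one matrix-free inner solver, and PHR came first in both robustness and efficiency. They concluded that the jump does little harm, while leaving open whether smooth penalties would be preferable with other inner solvers.

We answer the worst-case version of that question for black-box solvers, and find that the jump is an advantage. A continuous second derivative must take all values between $0$ and $\rho$, and all of them can appear in the spectrum of $\nabla^2L$. The second derivative of PHR skips them. Let $\rho_-$ and $\rho_+$ bound the curvature of the $p_i$ where they increase, let $\kappa=\rho_+/\max\{1,\rho_-\}$, and let $\Delta$ bound the initial optimality gap of the subproblem. Our two results are the following.

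- **Upper bound (Theorem 1).** Assume Lipschitz derivatives and uniform linear independence. Then, for large $\rho_+$ and $\varepsilon\le1/\log_2\rho_+$, (2) can be achieved with $O(\sqrt\kappa\,(1+\Delta/\varepsilon^2)\log^5\rho_+)$ evaluations of $\nabla L$. This holds for every $\kappa$ if $g$ is affine. It holds for nonconvex $g$ if $\kappa$ is bounded and $\nabla f$ and the multiplier estimates satisfy suitable bounds on a level set.
- **Lower bound (Theorem 2).** Assume that the second derivative of the penalty passes continuously through the corresponding range. Then, in high dimension, every deterministic black-box solver with bounded trial points needs at least a constant times $\sqrt\kappa\,\Delta/\varepsilon^2$ evaluations. This holds even with Hessian-vector products, and even for affine constraints with orthonormal gradients.

Among the 65 methods of [4], PHR is the only one that escapes a lower bound of order $\sqrt\rho\,\Delta/\varepsilon^2$.

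It has long been known that conjugate gradients exploit the spectral gap of a quadratic penalty for equality constraints [9, 15]; see [1] for clustered spectra. Kelner et al. [11] obtained polylogarithmic dependence on the condition number for sums of strongly convex functions of different scales that act on fixed orthogonal subspaces. Davis, Drusvyatskiy and Jiang [7] alternate short and long gradient steps along a smooth ravine near a minimizer. With inequality constraints there is no fixed subspace or manifold, because one step may cross any number of the surfaces on which $\nabla^2L$ jumps.

General accelerated proximal schemes [5] pay a factor $\sqrt\rho$. For quadratic penalty methods this leads to bounds of order $\varepsilon^{-5/2}$ with convex constraints and $\varepsilon^{-3}$ with nonconvex ones, up to logarithms and under weaker regularity assumptions than ours [13]; see also [10]. The order $\varepsilon^{-2}$ is known for methods that use constraint values and Jacobians separately, such as [14]. Those are not black-box solvers.

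Our algorithm is built from contracted copies $L(z+\alpha(x-z))$ of $L$. A single such copy is used, for another purpose, in contracting proximal methods [8]. Our lower bound uses the resisting oracle of [16], the hard function of [6], and the device of slowing a chain by quadratic links, as in [12, 19]. The new ingredients are the combination of copies at all dyadic scales, and the embedding of the hard function into an arbitrary prescribed penalty.

Section 2 states the assumptions. Section 3 presents the inner algorithm and proves the upper bound, and Section 4 proves the lower bound. Section 5 applies both to specific Augmented Lagrangians. Section 6 discusses the scope of the results.

**Notation.** The $i$-th component of $v$ is $[v]_i$. Norms are Euclidean or spectral, and $B(a,r)$ is a closed ball. We write $N_\Omega(x)$ for the normal cone to $\Omega$, $g'$ for the Jacobian of $g$, and $u_\pm=\max\{0,\pm u\}$. We set $p'(y)=(p_i'([y]_i))_{i=1}^m$ and $\lambda(x)=p'(g(x))$, so that $\nabla L(x)=\nabla f(x)+g'(x)^T\lambda(x)$.

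## 2 Curvature ratio and assumptions

**Definition.** Let $0\le\rho_-\le\rho_+$ and $\rho_+\ge2$. A convex, nondecreasing, differentiable function $p:\mathbb R\to\mathbb R$ has *curvature bounds* $(\rho_-,\rho_+)$ if, for all $s<t$,

$$p'(t)-p'(s)\le\rho_+(t-s),\qquad\text{and}\qquad p'(t)-p'(s)\ge\rho_-(t-s)\ \text{ whenever } p'(s)>0.$$

The corresponding *curvature ratio* is $\kappa=\rho_+/\max\{1,\rho_-\}$.

Let $x^0\in\Omega$ be the initial point of the subproblem, and let $S=\{x\in\Omega\mid L(x)\le L(x^0)\}$. The assumptions involve constants $\Lambda\ge1$ and $\Delta>0$.

**Assumption H1:** On $\Omega$, the maps $\nabla f$ and $g'$ are $\Lambda$-Lipschitz, and $\|g'\|\le\Lambda$.

**Assumption H2:** For $x\in S$, let $I(x)=\{i\mid p_i'(g_i(x)+1/\Lambda)>0\}$. Let $\Pi_x$ set to zero the components of the variables that are within $1/\Lambda$ of a bound at $x$. Then

$$\|\Pi_x\,g'(x)^Tv\|\ge\|v\|/\Lambda\quad\text{for all } v \text{ supported in } I(x).$$

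**Assumption H3:** $L(x^0)-\inf_\Omega L\le\Delta$.

**Assumption H4:** At least one of the following holds:

(a) $g$ is affine;

(b) $\kappa\le\Lambda$, and $\|\nabla f(x)\|\le\Lambda$ and $\|\lambda(x)\|\le\Lambda\sqrt{\rho_+}$ for all $x\in S$.

Assumption H2 is a quantitative form of linear independence of the relevant constraints and bounds. We assume neither strict complementarity nor any second-order condition.

**Definition.** A *black-box solver* knows $n$, $m$, $\Omega$, $x^0$, $\varepsilon$, the functions $p_i$ and the constants above. At each call it chooses a trial point $x\in\Omega$ and a vector $h$, as deterministic functions of the previous answers. It receives $L(x)$, $\nabla L(x)$ and, if the Hessian exists, $\nabla^2L(x)h$. Its final point counts as a trial point.

This model includes gradient, nonlinear conjugate gradient, unstructured quasi-Newton and unpreconditioned truncated Newton methods applied to $L$.

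## 3 Inner algorithm and upper bound

In this section all the $p_i$ have curvature bounds $(\rho_-,\rho_+)$. Let $\Gamma\ge2$ be a large constant that depends only on $\Lambda$, and put

$$T=\log_2\rho_+,\qquad \beta=\Gamma T.$$

Let $N$ be the largest nonnegative integer with $2^N\beta^2\le\rho_-$, or $N=0$ if there is none. For $0\le k\le N$ put

$$\beta_k=2^{N-k}\beta,\qquad W_k=\sum_{j=0}^k2^{-j}\in[1,2).$$

These definitions give

$$N+1\le T,\qquad \rho_+\le2\kappa\beta\beta_0,\qquad \beta_0\le\rho_-/\beta\ \text{ if }N\ge1. \tag{3}$$

The first algorithm approximates proximal points of $L$, halving the proximal weight at each phase. Computing them directly would become more and more ill-conditioned. Phase $k$ therefore replaces $L$ by a combination of contracted copies, whose curvature decreases together with the weight.

**Algorithm 1** *Sweep$(a,r,b)$*

Given $a\in\Omega$, $r>0$ and $b\in\mathbb R^n$, let $X=\Omega\cap B(a,r)$ and $F(x)=L(x)+\langle b,x\rangle$. Set $k\leftarrow0$.

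**Step 1.** *Build the model*

Let $z_j(x)=z_j+2^{j-k}(x-z_j)$ for $0\le j<k$, and let $z_k(x)=x$. Define

$$\Phi_k(x)=\frac1{W_k}\sum_{j=0}^k2^{k-2j}F(z_j(x))+\frac{\beta_k}2\|x-a\|^2.$$

**Step 2.** *Minimize the model*

Compute $x_k\in X$ within distance $r/(\kappa\beta^2)$ of the minimizer of $\Phi_k$ on $X$. Set $z_j\leftarrow z_j(x_k)$ for $j=0,\dots,k$.

**Step 3.** *Test the step*

If $\|x_k-a\|\ge r/8$, return $x_k$ and call the sweep *long*. Otherwise, if $k=N$, return $x_k$ and call the sweep *short*. Otherwise set $k\leftarrow k+1$ and go to Step 1.

**Remark.** All the points $z_j(x)$ lie in $X$ when $x\in X$, and

$$\nabla\Phi_k(x)=\frac1{W_k}\sum_{j=0}^k2^{-j}\nabla F(z_j(x))+\beta_k(x-a). \tag{4}$$

Thus the model needs only convex combinations of gradients of $L$.

**Algorithm 2** *Inner solver*

Set $r=\varepsilon/(\Gamma\beta)$ and $a\leftarrow x^0$.

**Step 1.** *Descent*

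Run Sweep$(a,r,0)$. If it is long, replace $a$ by its output and repeat this step. Otherwise call its output $a_1$.

**Step 2.** *Refinement*

For $s=1,\dots,\lceil T\rceil$, let $a_{s+1}$ be the output of Sweep$(a_s,2^{-s}r,\beta(a_s-a))$. Return the last point.

**Theorem 1.** *There are constants $\Gamma$ and $C_0$, depending only on $\Lambda$, with the following property. Assume H1–H4, $\rho_+\ge C_0$ and $0<\varepsilon\le1/\log_2\rho_+$. Then Algorithm 2, with the models minimized by a restarted accelerated gradient method, returns a point that satisfies (2) after at most*

$$C_0\sqrt\kappa\left(1+\frac\Delta{\varepsilon^2}\right)\log_2^5\rho_+$$

*evaluations of $\nabla L$. Its trial points lie in a ball around $x^0$ whose radius does not depend on $n$ or $m$.*

In the proof, $C$ denotes constants that depend on $\Lambda$ but not on $\Gamma$. Finitely many times we use that $C/\Gamma$ is small, and this fixes $\Gamma$. We then choose $C_0$ so large that $\rho_+\ge C_0$ implies $\rho_+\ge\beta^4$. We put $\ell=\Lambda$ if H4(b) holds, and $\ell=0$ otherwise. In both cases $g'$ is $\ell$-Lipschitz and $\ell\kappa\le\Lambda^2$.

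### 3.1 Estimates on one ball

Call $(a,r,b)$ *admissible* if $r\le\beta^{-2}$, $\|b\|\le1$, and $X\subset B(w,2\beta^{-2})$ for some $w\in S$. In Sections 3.1–3.3 we fix an admissible triple and write

$$q=\nabla f(a)+b,\qquad J=g'(a),\qquad I=I(w),\qquad \Pi=\Pi_w.$$

Since $\beta\ge\Gamma$ is large, H1, H2 and H4 give the following facts. The projection $\Pi$ annihilates $N_\Omega(x)$ for every $x\in X$. For $i\notin I$, the function $p_i'$ vanishes on the interval $g_i(X)$. Moreover, $\ell\|q\|\le C$, and

$$\|v\|\le2\Lambda\|\Pi J^Tv\|\quad\text{for all } v\text{ supported in } I. \tag{5}$$

Let $x,x'\in X$. Both $g'(x)(x-x')$ and $g'(x')(x-x')$ are within $\frac\ell2\|x-x'\|^2$ of $g(x)-g(x')$. Since $p'$ is monotone,

$$\langle\nabla F(x)-\nabla F(x'),x-x'\rangle\ge-\Big(\Lambda+\frac\ell2\|\lambda(x)\|+\frac\ell2\|\lambda(x')\|\Big)\|x-x'\|^2. \tag{6}$$

If $\ell>0$, then H4(b), $\rho_+\ge\beta^4$ and (3) give, on $X$,

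$$\|\lambda(x)\|\le\Lambda\sqrt{\rho_+}+2\Lambda\rho_+/\beta^2\le C\rho_+/\beta^2\le C\beta_0/\beta.$$

So, in all cases, the factor in parentheses in (6) is at most $C\beta_0/\beta\le\beta_0/(2T)$, and $\nabla F$ is $C\rho_+$-Lipschitz on $X$. By (3) and (4), on $X$,

$$\Phi_k\text{ is }\tfrac12\beta_k\text{-strongly convex, and }\nabla\Phi_k\text{ is }CT\kappa\beta\beta_k\text{-Lipschitz.} \tag{7}$$

In particular, Step 2 of Algorithm 1 is well defined.

**Lemma 1.** *Let $G=\sum_j\omega_j\nabla F(w_j)$ and $\bar\lambda=\sum_j\omega_j\lambda(w_j)$ be convex combinations over at most $T$ points $w_j\in X$. Assume that $-G-\gamma(x-a)\in N_\Omega(x)$ for some $x\in X$ and $\gamma\ge\beta$. Then*

$$\|\Pi G\|\le\gamma r,\qquad \ell\|\bar\lambda\|\le C\gamma/\beta,\qquad \|G-q-J^T\bar\lambda\|\le C\gamma r/\Gamma.$$

*Proof.* The first bound follows by applying $\Pi$ to the inclusion. Let $E=G-q-J^T\bar\lambda$. Since $0\le\omega_j\lambda(w_j)\le\bar\lambda$ componentwise,

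$$\|E\|\le\Lambda r+T\ell r\|\bar\lambda\|.$$

By (5), $\|\bar\lambda\|\le2\Lambda(\|q\|+\gamma r+\|E\|)$. Since $2\Lambda T\ell r\le1/2$, it follows that $\|\bar\lambda\|\le4\Lambda(\|q\|+\gamma r+\Lambda r)$. Hence $\ell\|\bar\lambda\|\le C(1+\gamma r)\le C\gamma/\beta$. Substituting this in the bound on $E$ proves the last claim. □

**Definition.** A point $v\in X$ is a *$\gamma$-point* if $-\nabla F(v)-\gamma(v-a)\in N_\Omega(v)$.

A minimizer of $F+\frac{\beta_k}2\|\cdot-a\|^2$ on $X$ is a $\gamma$-point for some $\gamma\ge\beta_k$, where $\gamma-\beta_k$ is the multiplier of the ball constraint. If its distance to $a$ is less than $r$, then $\gamma=\beta_k$.

**Lemma 2.** *Let $v$ be a $\gamma$-point and $v'$ a $\gamma'$-point, with $\gamma,\gamma'\ge\beta$ and $\gamma'\le2\gamma$. Then $\|v-a\|\le3\|v'-a\|$.*

*Proof.* Let $d=v-v'$. By the monotonicity of $N_\Omega$, (6) and Lemma 1,

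$$\gamma\|d\|^2+(\gamma-\gamma')\langle v'-a,d\rangle\le\frac{C\gamma}\beta\|d\|^2\le\frac\gamma2\|d\|^2.$$

Since $|\gamma-\gamma'|\le\gamma$, we obtain $\|d\|\le2\|v'-a\|$. □

### 3.2 A maximum principle for one constraint

The next lemma is the only place where the lower curvature bound of the penalty is used. It shows that the averaged multiplier of the model is the true multiplier at a nearby constraint value. The estimate does not involve $\rho_+$.

**Lemma 3.** *Let $p$ have curvature bounds with $\rho_->0$. Let $k\ge1$ and $t_0,\dots,t_{k-1},y\in\mathbb R$. Put $t_j^+=t_j+2^{j-k}(y-t_j)$ for $j<k$, $t_k^+=y$, and*

$$\lambda=\frac1{W_{k-1}}\sum_{j<k}2^{-j}p'(t_j),\qquad \lambda^+=\frac1{W_k}\sum_{j\le k}2^{-j}p'(t_j^+),\qquad u=2^kW_k(\lambda^+-\lambda).$$

*Let $D$ and $D^+$ be the diameters of the sets $\{p'(t_j)\}_{j<k}$ and $\{p'(t_j^+)\}_{j\le k}$. Then $D^+\le D+|u|$, and there exist $\tilde y\in\mathbb R$ and $\theta\in[0,2]$ such that*

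$$p'(\tilde y)=\lambda^+,\qquad |\rho_-(y-\tilde y)-\theta u|\le D.$$

*Proof.* Since $W_k=W_{k-1}+2^{-k}$,

$$u=\big(p'(y)-\lambda\big)+\sum_{j<k}2^{k-j}\big(p'(t_j^+)-p'(t_j)\big). \tag{8}$$

Let $A$ and $A+D$ be the smallest and largest of the numbers $p'(t_j)$. Then $\lambda\in[A,A+D]$, and each $p'(t_j^+)$ lies between $p'(t_j)$ and $p'(y)$. If $p'(y)\ge A+D$, all the terms of (8) are nonnegative. If $p'(y)\le A$, all are nonpositive. Therefore

$$A-u_-\le p'(y)\le A+D+u_+.$$

The numbers $p'(t_j^+)$ and $\lambda^+$ lie in the smallest interval containing $[A,A+D]$ and $p'(y)$. This gives $D^+\le D+|u|$ and

$$-D-u_-\le p'(y)-\lambda^+\le D+u_+. \tag{9}$$

It now suffices to find $\tilde y$ with $p'(\tilde y)=\lambda^+$ and

$$-D-2u_-\le\rho_-(y-\tilde y)\le D+u_+. \tag{10}$$

If $\lambda^+=0$, then $p'(y)=0$ and we take $\tilde y=y$. Otherwise we choose $\tilde y$ by the intermediate value theorem and distinguish two cases.

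(a) $p'(y)>0$. Then $\rho_-(y-\tilde y)$ lies between $0$ and $p'(y)-\lambda^+$, so (9) gives (10).

(b) $p'(y)=0$. Let $y_0$ be the largest zero of $p'$. Then $y\le y_0<\tilde y$ and, by (9),

$$\rho_-(\tilde y-y_0)\le\lambda^+\le D+u_-.$$

Since $\lambda^+>0$, some $j<k$ has $y_0<t_j^+<t_j$. Its term in (8) is at most $-\rho_-(t_j-y)\le-\rho_-(y_0-y)$, and all the other terms are nonpositive. Hence $\rho_-(y_0-y)\le u_-$. Adding the two estimates gives (10). □

### 3.3 Accuracy of a sweep

**Lemma 4.** *Assume that phases $0,\dots,k$ are executed and that, for each $l\le k$, $v_l$ is a $\beta_l$-point with $\|v_l-a\|\le r/2$. Then $\|x_k-v_k\|\le r/100$.*

*Proof.* At the end of phase $k$, let $\lambda^k=W_k^{-1}\sum_{j\le k}2^{-j}\lambda(z_j)$, and let $[D^k]_i$ be the diameter of $\{[\lambda(z_j)]_i\}_{j\le k}$. We prove the claim by induction on $k$, together with

$$\|\Pi(q+J^T\lambda^k)\|\le2\beta_kr,\qquad \|D^k\|\le23\Lambda k\beta_0r. \tag{11}$$

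Let $\hat x$ be the exact minimizer of $\Phi_k$ on $X$. Put

$$\eta=\rho_+\Big(2\ell r^2+\frac{\Lambda r}{\kappa\beta^2}\Big).$$

By (3), $\ell\kappa\le\Lambda^2$ and $r\le\beta^{-2}$, we have $\eta\le C\beta_0r/\beta$.

For $k=0$, (7) gives $\hat x=v_0$, which proves the claim. Moreover $D^0=0$ and $\|\lambda^0-\lambda(v_0)\|\le\eta$, so (11) follows from Lemma 1.

Let $k\ge1$, and let $z_j$ denote the points at the start of phase $k$. Apply Lemma 3 to each constraint, with $t_j=g_i(z_j)$ and $y=g_i(\hat x)$. This gives vectors $t_j^+,\lambda^+,u,\tilde y,\zeta$ and a diagonal matrix $\Theta$ with entries in $[0,2]$, such that

$$u=2^kW_k(\lambda^+-\lambda^{k-1}),\qquad p'(\tilde y)=\lambda^+,\qquad g(\hat x)=\tilde y+\frac{\Theta u}{\rho_-}+\zeta. \tag{12}$$

By (3) and the induction hypothesis, $\|\zeta\|\le\|D^{k-1}\|/\rho_-\le Cr/\Gamma$.

Since $g'$ is $\ell$-Lipschitz, $\|g(z_j(\hat x))-t_j^+\|\le2^{j-k}\cdot2\ell r^2$. Hence, both for $x=\hat x$ and for $x=x_k$,

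$$\|\lambda(z_j(x))-p'(t_j^+)\|\le2^{j-k}\eta,\qquad \Big\|\frac1{W_k}\sum_{j\le k}2^{-j}\lambda(z_j(x))-\lambda^+\Big\|\le T2^{-k}\eta\le\frac{C\beta_kr}\Gamma. \tag{13}$$

Let $G=W_k^{-1}\sum_{j\le k}2^{-j}\nabla F(z_j(\hat x))$. By (4), $-G-\gamma(\hat x-a)\in N_\Omega(\hat x)$ for some $\gamma\ge\beta_k$, with $\gamma=\beta_k$ unless $\|\hat x-a\|=r$. Write $v=v_k$ and $\lambda^*=\lambda(v)$. Lemma 1 and (13) give

$$\|G-q-J^T\lambda^+\|\le C\gamma r/\Gamma,\qquad \|\nabla F(v)-q-J^T\lambda^*\|\le C\beta_kr/\Gamma. \tag{14}$$

Together with the first bound of Lemma 1 and the induction hypothesis, this yields

$$\|\Pi(q+J^T\lambda^+)\|\le\tfrac32\gamma r,\qquad \|\Pi(q+J^T\lambda^*)\|\le\tfrac32\beta_kr,\qquad \|\Pi(q+J^T\lambda^{k-1})\|\le4\beta_kr. \tag{15}$$

The three multiplier vectors are supported in $I$, so (5) gives

$$\|\lambda^+-\lambda^*\|\le6\Lambda\gamma r,\qquad \|\lambda^*-\lambda^{k-1}\|\le11\Lambda\beta_kr,\qquad \|\lambda^+-\lambda^{k-1}\|\le11\Lambda\gamma r. \tag{16}$$

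Let $d=\hat x-v$. By the monotonicity of $N_\Omega$,

$$\beta_k\|d\|^2+(\gamma-\beta_k)\langle\hat x-a,d\rangle\le-\langle G-\nabla F(v),d\rangle.$$

If $\gamma>\beta_k$, then $\|\hat x-a\|\ge\|v-a\|$, and so $\langle\hat x-a,d\rangle\ge\frac12\|d\|^2$. Using (14), (16) and $\|g(\hat x)-g(v)-Jd\|\le2\ell r^2$, we obtain

$$\frac\gamma2\|d\|^2\le-\langle\lambda^+-\lambda^*,g(\hat x)-g(v)\rangle+\frac{C\gamma r^2}\Gamma. \tag{17}$$

We split the inner product into three parts by means of (12). First, $\langle\lambda^+-\lambda^*,\tilde y-g(v)\rangle\ge0$, because $p'$ is monotone. Second, $|\langle\lambda^+-\lambda^*,\zeta\rangle|\le C\gamma r^2/\Gamma$. Third, the scalar inequality $(s-s')(s-s'')\ge-\frac14(s'-s'')^2$, together with (16) and (3), gives

$$\frac{\langle\lambda^+-\lambda^*,\Theta u\rangle}{\rho_-}\ge-\frac{2^k}{\rho_-}\|\lambda^*-\lambda^{k-1}\|^2\ge-C\frac{\beta_0}{\rho_-}\beta_kr^2\ge-\frac{C\gamma r^2}\Gamma.$$

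Thus (17) implies $\|d\|^2\le Cr^2/\Gamma$. So $\|d\|\le r/200$ and $\|x_k-v\|\le r/100$.

It also follows that $\|\hat x-a\|<r$, and hence $\gamma=\beta_k$. The first bound of (11) is now a consequence of (13) and (15). By (16), $\|u\|\le22\Lambda\beta_0r$. So Lemma 3 and (13) give

$$\|D^k\|\le\|D^{k-1}\|+\|u\|+4\eta\le\|D^{k-1}\|+23\Lambda\beta_0r,$$

which completes the induction. □

**Lemma 5.** *Let $v_k$ be a minimizer of $F+\frac{\beta_k}2\|\cdot-a\|^2$ on $X$.*

*(a) Every executed phase satisfies $\|x_k-v_k\|\le r/100$.*

*(b) If a $\beta$-point $v$ satisfies $\|v-a\|\le r/30$, then the sweep is short and $\|x_N-v\|\le r/100$.*

*Proof.* For $k=0$, (a) holds by Step 2. Suppose that phase $k\ge1$ is executed and that (a) holds for all $l<k$. Then $\|v_l-a\|\le r/8+r/100<r/6$, so $v_l$ is a $\beta_l$-point. Lemma 2, applied to $v_k$ and $v_{k-1}$, gives $\|v_k-a\|\le r/2$. Hence $v_k$ is a $\beta_k$-point and Lemma 4 applies.

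In (b), Lemma 2 gives $\|v_k-a\|\le r/10$ for all $k$. By (a), $\|x_k-a\|<r/8$ at every phase, so the sweep is short. Finally, apply Lemma 4 with $v$ in place of $v_N$. □

### 3.4 Proof of Theorem 1

The assumption on $\varepsilon$ gives $r\le\beta^{-2}$. The value $L(a)$ may increase during Step 1 of Algorithm 2, so we measure progress by

$$V(a)=\min\{L(x)\mid x\in\Omega\cap B(a,r/100)\}.$$

Initially $V(a)\le L(x^0)$. As long as this inequality holds, a point $w$ attaining $V(a)$ lies in $S$, and $(a,r,0)$ is admissible.

Suppose that the sweep is long and ends at phase $k$. By Lemma 5(a), $V(x_k)\le L(v_k)$ and $\|v_k-a\|\ge r/9$. Comparing $v_k$ with $w$, we get

$$V(x_k)\le L(w)+\frac{\beta_k}2\Big(\frac{r^2}{10^4}-\frac{r^2}{81}\Big)\le V(a)-\frac{\beta r^2}{200}.$$

So there are at most $200\Delta/(\beta r^2)=200\Gamma^3T\Delta/\varepsilon^2$ long sweeps. Each of them moves $a$ by at most $r$.

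After the short sweep, $v=v_N$ is a $\beta$-point with $\|v-a\|\le r/6$ and $\|a_1-v\|\le r/100$. We claim that $\|a_s-v\|\le2^{-s}r/50$ for all $s$. If this holds for $s$, then $B(a_s,2^{-s}r)\subset B(a,r)$ and $\|\beta(a_s-a)\|\le1$, so the next triple is admissible. Since

$$\beta(a_s-a)+\beta(v-a_s)=\beta(v-a),$$

the point $v$ is also a $\beta$-point for that triple. Lemma 5(b) then proves the claim for $s+1$.

Hence the returned point $x$ satisfies $\|x-v\|\le r/\rho_+$. We have $v=\mathcal P[v-\nabla L(v)-\beta(v-a)]$, and $\nabla L$ is $C\rho_+$-Lipschitz on $\Omega\cap B(a,r)$. Therefore

$$\|\mathcal P[x-\nabla L(x)]-x\|\le\beta r+(2+C\rho_+)\frac r{\rho_+}\le C\beta r\le\varepsilon.$$

All the trial points are within $r(1+200\Gamma^3T\Delta/\varepsilon^2)$ of $x^0$.

It remains to count evaluations. For a convex function with $M$-Lipschitz gradient on $X$, the accelerated method of [17, Theorem 2] evaluates gradients only in $X$. After $j$ evaluations its error in function value is at most $2M\delta^2/j^2$, where $\delta$ is the initial distance to the minimizer. By (7), $O(\sqrt{T\kappa\beta})=O(\sqrt\kappa\,T)$ iterations halve the distance to the minimizer of $\Phi_k$. Starting from $a$, we need $\lceil\log_2(\kappa\beta^2)\rceil=O(T)$ such halvings.

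Each iteration uses at most $T$ gradients of $L$, and a sweep has at most $T$ phases. Thus a sweep costs $O(\sqrt\kappa\,T^4)$ evaluations. There are $O(T(1+\Delta/\varepsilon^2))$ sweeps, and the theorem follows. □

## 4 Lower bound

**Theorem 2.** *There are absolute constants $\Lambda_0$ and $c>0$ with the following property. Let $p$ be convex, nondecreasing and differentiable, and let $9\le\kappa\le K$. Assume that, on some open interval, $p''$ is continuous and takes every value in $(K/\kappa,K)$. Let $\varepsilon,\Delta,R>0$ with $\varepsilon^2\le c\Delta$.*

*Then there are $n$ and $m$ such that, for every black-box solver whose trial points lie in $B(0,R)$, some problem (1) with $\Omega=\mathbb R^n$ has the following properties:*

*(a) its constraints are affine, with orthonormal gradients;*

*(b) the subproblem with $p_i=p$ and $x^0=0$ satisfies H1–H4 with $\Lambda=\Lambda_0$;*

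*(c) none of the first $c\sqrt\kappa\,\Delta/\varepsilon^2$ trial points satisfies (2).*

We use the following result of Carmon, Duchi, Hinder and Sidford [6, Lemmas 2 and 3 of the arXiv version, with $r=\mu=1$]. The function

$$\Upsilon(t)=120\int_1^t\frac{s^2(s-1)}{1+s^2}\,ds$$

is smooth and nonnegative, has a Lipschitz derivative, and satisfies $\Upsilon'(0)=0$ and $\Upsilon(0)\le10$. For $d\ge1$ and $z\in\mathbb R^{d+1}$, with the convention $z_0=1$, let

$$\bar f(z)=\frac12\sum_{j=0}^d(z_{j+1}-z_j)^2+\sum_{j=1}^d\Upsilon(z_j).$$

Then $\|\nabla\bar f(z)\|>1/4$ whenever $z_d=z_{d+1}=0$.

*Proof of Theorem 2.* The proof has four parts.

*1. Slowing the chain.* Let $n_0=\lfloor\sqrt\kappa/3\rfloor$. Let $e,e'\in\mathbb R^{3n_0}$ have entries $n_0^{-1/2}$ in the first and in the last $n_0$ positions, respectively, and zeros elsewhere. For $s,t\in\mathbb R$ and $\xi\in\mathbb R^{3n_0}$, define

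$$Q(s,\xi,t)=\frac12(s-\langle e,\xi\rangle)^2+\frac K8\sum_{i=1}^{3n_0-1}([\xi]_{i+1}-[\xi]_i)^2+\frac12(\langle e',\xi\rangle-t)^2.$$

The Hessian of the middle term vanishes on constant vectors. Its other eigenvalues are $K\sin^2(i\pi/(6n_0))$, $1\le i<3n_0$. They lie in $(K/\kappa,K)$ and, in particular, exceed $1$.

Let $\xi^\perp$ be the component of $\xi$ orthogonal to the constants. The cosine of the angle between $e$ and the constants is $1/\sqrt3$, so

$$\|\xi\|^2\le7\big(\langle e,\xi\rangle^2+\|\xi^\perp\|^2\big).$$

Hence $Q$ is $\frac17$-strongly convex in $\xi$.

The function $Q$ is unchanged if we add $\tau$ to $s$ and $t$, and $\tau/\sqrt{n_0}$ to each entry of $\xi$. So $\min_\xi Q=\frac\gamma2(s-t)^2$ for some $\gamma$. Taking $\xi$ constant gives $\gamma\le1/2$. On the other hand,

$$s-t=(s-\langle e,\xi\rangle)+\langle e-e',\xi^\perp\rangle+(\langle e',\xi\rangle-t),$$

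and the Cauchy-Schwarz inequality gives $(s-t)^2\le8Q$. Thus $\gamma\ge1/4$. Put

$$\varphi(z,\xi)=\sum_{j=0}^dQ(z_j,\xi_j,z_{j+1})+\gamma\sum_{j=1}^d\Upsilon(z_j).$$

Then $\min_\xi\varphi=\gamma\bar f(z)$. The distance from $\xi$ to the minimizer is at most $7\|\nabla_\xi\varphi\|$, and $\|\nabla^2_{z\xi}\varphi\|\le\sqrt2$. Therefore

$$\gamma\|\nabla\bar f(z)\|\le\|\nabla_z\varphi\|+7\sqrt2\,\|\nabla_\xi\varphi\|\le10\|\nabla\varphi\|.$$

So $\|\nabla\varphi\|>1/160$ whenever $z_d=z_{d+1}=0$. Also, $\varphi\ge0$ and $\varphi(0)\le6d$.

Let $\alpha=160\varepsilon$ and $d=\lfloor\Delta/(6\alpha^2)\rfloor$, which is at least $1$ if $c$ is small. Writing $w=(z,\xi)$, put $\phi(w)=\alpha^2\varphi(w/\alpha)$. Then $\phi(0)\le\Delta$, and $\|\nabla\phi(w)\|>\varepsilon$ whenever $z_d=z_{d+1}=0$. Diagonalizing the middle terms, we can write

$$\phi(w)=\psi(w)+\frac12\sum_\nu\sigma_\nu\langle u_\nu,w\rangle^2.$$

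Here the $u_\nu$ are orthonormal, $\sigma_\nu\in(K/\kappa,K)$, $\psi\ge0$, and $\nabla\psi$ is Lipschitz with an absolute constant.

*2. Making the penalty locally quadratic.* Choose $y_\nu$ in the given interval with $p''(y_\nu)=\sigma_\nu$. Choose $\delta>0$ such that, for all $\nu$ and $|t|\le2\delta$, the point $y_\nu+t$ is in the interval and $|p''(y_\nu+t)-\sigma_\nu|\le1$. Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[-\delta,\delta]$ and to $0$ outside $(-2\delta,2\delta)$. Define $c_\nu$ by $c_\nu(0)=c_\nu'(0)=0$ and

$$c_\nu''(t)=\chi(t)\big(\sigma_\nu-p''(y_\nu+t)\big),$$

read as $0$ where $\chi=0$. Then $|c_\nu''|\le1$. The function

$$\omega_\nu(t)=p(y_\nu+t)-p(y_\nu)-p'(y_\nu)t+c_\nu(t)$$

has a nondecreasing derivative and equals $\sigma_\nu t^2/2$ on $[-\delta,\delta]$. Hence $\omega_\nu\ge0$.

*3. Running the solver on an ideal function.* Let $n_1=dn_0$. The variable $x$ consists of a block $x'$ of dimension $\dim w+2n_1$ and, for each $\nu$, a block $x_\nu\in\mathbb R^{M-1}$. The integer $M$ is fixed in part 4, independently of the solver. For a matrix $V$ with orthonormal columns, put $\zeta_\nu(x)=(\langle u_\nu,V^Tx'\rangle,x_\nu)\in\mathbb R^M$ and

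$$\tilde L(x)=\phi(V^Tx')+\sum_\nu\frac{\sigma_\nu}2\|x_\nu\|^2=\psi(V^Tx')+\sum_\nu\frac{\sigma_\nu}2\|\zeta_\nu(x)\|^2.$$

Order the coordinates of $w$ as $\xi_0,z_1,\xi_1,\dots,\xi_d,z_{d+1}$, and split them into consecutive groups. The first third of each $\xi_j$ is one group, its last third is another, and every remaining coordinate is a group by itself. Then $\nabla^2\phi$ is block tridiagonal. If $w$ is supported in the first $t-1$ groups, then $\nabla\phi(w)$ is supported in the first $t$. The coordinate $z_d$ is group number $d(n_0+3)>n_1$.

We choose $V$ while the solver runs. At call $t\le n_1$, choose the columns of group $t$ orthogonal to the earlier columns and to the $x'$-blocks of all the vectors $x$ and $h$ submitted so far. After call $n_1$, choose the remaining columns in the same way. The dimension of $x'$ makes this possible.

The answer to call $t$ involves only the columns of the first $t$ groups, so all the answers agree with the final function $\tilde L$. At each of the $n_1$ trial points, $V^Tx'$ has $z_d=z_{d+1}=0$, and hence $\|\nabla\tilde L\|>\varepsilon$.

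*4. Realizing the ideal function.* The trial points give $n_2$ vectors $\zeta_\nu(x)$ of norm at most $R$, where $n_2$ does not depend on $M$. Let $U$ be a uniformly distributed orthogonal $M\times M$ matrix. For each such vector $\zeta$, we have $\mathbb E\,[U\zeta]_i^4\le3R^4/M^2$. So the probability that some component of some $U\zeta$ has modulus at least $\delta$ is at most $3n_2R^4/(M\delta^4)$. Fix $M$ so that this is less than $1$, and take a matrix $U$ for which the event does not occur.

For each $\nu$ and $i=1,\dots,M$, put $t_{\nu i}(x)=[U\zeta_\nu(x)]_i$, and define

$$g_{\nu i}(x)=y_\nu+t_{\nu i}(x),\qquad f(x)=\psi(V^Tx')+\sum_{\nu,i}\Big(c_\nu(t_{\nu i}(x))-p(y_\nu)-p'(y_\nu)\,t_{\nu i}(x)\Big).$$

The constraint gradients are orthonormal, and $\nabla f$ is Lipschitz with an absolute constant. So H1, H2 and H4(a) hold. Moreover,

$$L(x)=\psi(V^Tx')+\sum_{\nu,i}\omega_\nu(t_{\nu i}(x))\ge0$$

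and $L(0)=\phi(0)\le\Delta$, which gives H3.

By the choice of $U$, the function $L$ coincides with $\tilde L$ in a neighborhood of each trial point. The solver therefore makes the same first $n_1$ calls on $L$, and none of these trial points satisfies (2). Finally, $n_1=dn_0\ge c\sqrt\kappa\,\Delta/\varepsilon^2$ if $c$ is small. □

## 5 Comparison of Augmented Lagrangians

### 5.1 General penalty functions

**Corollary 1.** *Let $p$ be convex, nondecreasing and differentiable. Assume that $p''$ is continuous and bounded on $\{p'>0\}$, with infimum $\rho_-$ and supremum $\rho_+$. Let $\kappa\ge9$, $\Lambda\ge\Lambda_0$, $\rho_+\ge C_0$, $\varepsilon\le1/\log_2\rho_+$ and $\varepsilon^2\le c\Delta$. Consider black-box solvers confined to a sufficiently large ball of dimension-independent radius, and affinely constrained subproblems that satisfy H1–H3. Then the optimal worst-case number of calls lies between constant multiples of*

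$$\sqrt\kappa\,\frac\Delta{\varepsilon^2}\qquad\text{and}\qquad\sqrt\kappa\,\frac\Delta{\varepsilon^2}\log_2^5\rho_+.$$

*Proof.* The function $p$ has curvature bounds $(\rho_-,\rho_+)$. On the interval $\{p'>0\}$, $p''$ takes every value in $(\rho_+/\kappa,\rho_+)$. Apply Theorems 1 and 2. □

For $\kappa<9$, the lower bound of order $\Delta/\varepsilon^2$ already holds without constraints [6].

The two extreme values of $\kappa$ are easy to identify. If $\kappa=1$ and $p'(0)=\mu>0$, then $p'(y)=\max\{0,\mu+\rho_+y\}$. So, up to an additive constant, PHR is the only penalty with the smallest possible ratio.

Suppose instead that $p$ is twice continuously differentiable on $\mathbb R$. Since $p'$ is monotone and bounded as $y\to-\infty$, we have $\inf p''=0$. Then $p''$ takes every value in $(0,\rho_+)$, and $\kappa=\rho_+$ is as large as possible. This is so however narrow the region in which the jump has been smoothed.

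**Remark.** For PHR with one penalty parameter $[\rho]_i\ge2$ per constraint, Theorem 1 applies with $\kappa=\max_i[\rho]_i/\min_i[\rho]_i$. The factor $\sqrt\kappa$ cannot be avoided in general. To see this, give constraint $(\nu,i)$ in the proof of Theorem 2 the PHR function with parameter $\sigma_\nu$ and $\mu>0$, and take $y_\nu=0$.

### 5.2 The 65 methods

We use the labels of [4]. The multiplier estimate $\mu>0$ is fixed, and all the constraints share one penalty parameter $\rho$.

**Corollary 2.** *For each of the 64 methods of [4] other than PHR, and all large $\rho$, Theorem 2 gives a lower bound of order $\sqrt\rho\,\Delta/\varepsilon^2$.*

*Proof.* The formulae in [4, Section 3] are convex and nondecreasing in $y$. The 61 methods based on $P_2$, $P_3$ and $P_5,\dots,P_9$ are twice continuously differentiable, and $\sup p''$ is at least a constant times $\rho$. As shown above, $p''$ then takes every value in $(0,\sup p'')$.

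For $P_1$ and $(P_4,\theta_3)$, $p''$ is continuous on $y>0$ and takes every value greater than $\rho$ there. For $(P_4,\theta_2)$, it is continuous on $(-\mu^3/\rho,0)$ and takes every value greater than $\rho/(3\mu^2)$ there. □

For $P_1$ and $(P_4,\theta_3)$, the difficulty comes only from their growth in the infeasible region. If they are continued quadratically beyond $y=1/\rho$, their curvature ratios become independent of $\rho$, and Theorem 1 gives them the same order of cost as PHR. This repair does not help the smooth methods.

### 5.3 Nonconvex constraints

**Corollary 3.** *Let $\Omega$ be compact, and let $f$ and $g$ have Lipschitz derivatives. Assume that the gradients of the active constraints and bounds are linearly independent at every feasible point. Let $x^0$ be feasible and $\mu\in[0,\mu_{\max}]^m$. Then the following hold, with constants that depend only on the problem and on $\mu_{\max}$.*

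*(a) For every sufficiently large common parameter $\rho$ and every $\varepsilon\le1/\log_2\rho$, Algorithm 2 solves the PHR subproblem with $O(\varepsilon^{-2}\log^5\rho)$ evaluations of $\nabla L$.*

*(b) If $\varepsilon$ is small and $\rho$ is a sufficiently large constant times $1/\varepsilon$, the returned point also satisfies $g_i(x)\le\varepsilon$ for all $i$, and $[\lambda(x)]_i=0$ whenever $g_i(x)<-\varepsilon$. Thus an approximate KKT point of (1) is found with $O(\varepsilon^{-2}\log^5(1/\varepsilon))$ evaluations.*

*Proof.* We have $\kappa=1$, $L(x^0)\le f(x^0)$ and

$$L(x)=f(x)+\frac{\|\lambda(x)\|^2-\|\mu\|^2}{2\rho}.$$

So $\Delta$ is bounded and $\|\lambda(x)\|=O(\sqrt\rho)$ on $S$. This gives H3 and H4(b), and H1 is immediate. It also gives $g_i(x)\le[\lambda(x)]_i/\rho=O(\rho^{-1/2})$ on $S$.

Suppose that H2 failed along a sequence with $\Lambda\to\infty$ and $\rho\to\infty$. A subsequence of the offending points would converge to a feasible point. The constraints and bounds involved would be active there and would have dependent gradients, contrary to the assumption. So Theorem 1 proves (a).

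By Lemma 1, $\lambda(v)$ is bounded at the point $v$ of Section 3.4. Since $\|x-v\|\le r/\rho$, so is $\lambda(x)$. Hence $g_i(x)\le C/\rho$. Also, $[\lambda(x)]_i=0$ when $g_i(x)\le-\mu_{\max}/\rho$. This proves (b). □

## 6 Conclusions

For black-box solvers and regular, affinely constrained subproblems, the worst-case cost of a penalty function is governed by its curvature ratio. Given that ratio, the size of the curvature matters only through logarithms. The jump in the second derivative of PHR is what allows the ratio to be $1$, and every twice continuously differentiable replacement has the largest possible ratio. This gives a worst-case counterpart to the experimental ranking of [4]. Four restrictions should be kept in mind.

1. The lower bound concerns one subproblem, high dimension, and deterministic solvers with bounded trial points. It does not apply to solvers that factorize Hessians, or that use $g$ and $g'$ separately, for example in a preconditioner. Most of the test problems of [4] are small, so we do not claim that the theorem explains the timings reported there.

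2. Algorithm 2 is designed to prove an upper bound. It needs the constants $\Lambda$ and $\rho_\pm$, and it has not been tested numerically. We have not tried to minimize the exponent of the logarithm.

3. Assumption H2 excludes degenerate problems. In particular, it excludes an equality constraint written as two inequalities.

4. For nonlinear constraints, the upper bound is proved only for bounded $\kappa$. This case includes PHR with a common penalty parameter.

## References

[1] O. Axelsson and G. Lindskog [1986], On the rate of convergence of the preconditioned conjugate gradient method, *Numerische Mathematik* 48, pp. 499–523.

[2] A. Ben-Tal and M. Zibulevsky [1997], Penalty/barrier multiplier methods for convex programming problems, *SIAM Journal on Optimization* 7, pp. 347–366.

[3] D. P. Bertsekas [1982], *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York.

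[4] E. G. Birgin, R. A. Castillo and J. M. Martínez [2005], Numerical comparison of Augmented Lagrangian algorithms for nonconvex problems, *Computational Optimization and Applications* 31, pp. 31–55.

[5] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford [2018], Accelerated methods for nonconvex optimization, *SIAM Journal on Optimization* 28, pp. 1751–1772.

[6] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford [2021], Lower bounds for finding stationary points II: first-order methods, *Mathematical Programming* 185, pp. 315–355. arXiv:1711.00841.

[7] D. Davis, D. Drusvyatskiy and L. Jiang [2024], Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, arXiv:2409.19791.

[8] N. Doikov and Yu. Nesterov [2020], Contracting proximal methods for smooth convex optimization, *SIAM Journal on Optimization* 30, pp. 3146–3169.

[9] Z. Dostál [1999], On preconditioning and penalized matrices, *Numerical Linear Algebra with Applications* 6, pp. 109–114.

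[10] F. Goyens and G. N. Grapiglia [2026], Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints, arXiv:2601.02134.

[11] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan [2022], Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales, *Conference on Learning Theory*. arXiv:2111.03137.

[12] H. Li, Y. Tian, J. Zhang and A. Jadbabaie [2021], Complexity lower bounds for nonconvex-strongly-concave min-max optimization, *Advances in Neural Information Processing Systems* 34.

[13] Q. Lin, R. Ma and Y. Xu [2019], Inexact proximal-point penalty methods for constrained non-convex optimization, arXiv:1908.11518.

[14] B. Liu, K. Deng, Z. Wang and Z. Wen [2026], A fixed-penalty linearized Augmented Lagrangian method with classical multiplier updates, arXiv:2608.19847.

[15] D. G. Luenberger [1971], Convergence rate of a penalty-function scheme, *Journal of Optimization Theory and Applications* 7, pp. 39–51.

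[16] A. S. Nemirovski and D. B. Yudin [1983], *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.

[17] Yu. Nesterov [2005], Smooth minimization of non-smooth functions, *Mathematical Programming* 103, pp. 127–152.

[18] R. T. Rockafellar [1973], The multiplier method of Hestenes and Powell applied to convex programming, *Journal of Optimization Theory and Applications* 12, pp. 555–562.

[19] H. Sun and M. Hong [2019], Distributed non-convex first-order optimization and information processing: lower complexity bounds and rate optimal algorithms, *IEEE Transactions on Signal Processing* 67, pp. 5912–5928.
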